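# THE MAXIMUM PRODUCT OF SPACINGS ESTIMATOR IS HELLINGER MINIMAX, UP TO ABSOLUTE CONSTANTS, IN EVERY UNIMODAL LOCATION FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum product of spacings (MPS) method was designed for distributions with an unknown origin. Shao and Hahn proved that it is consistent in every family of unimodal densities. We show that in the location family of any known unimodal density it is also optimal for Hellinger loss, up to absolute constant factors in the loss and in the sample size. Its squared Hellinger risk with $n\ge Cm$ observations is at most $C$ times the minimax risk with $m$ observations. A corresponding comparison holds at every confidence level of at least $3/4$. The density may be unbounded or discontinuous, may have arbitrary tails, and may depend on $n$. The result is false for maximum likelihood, even for bounded unimodal densities. It is also false for the MPS method in general unimodal families.

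*Key words and phrases:* Concentration inequality, Hellinger distance, location parameter, minimax risk, spacing, unimodal density.

## 1. Introduction

Maximum likelihood is a dependable way to estimate a shift only when the underlying density is well behaved. If the density has a pole, as do the gamma and Weibull densities with shape parameter below one, the likelihood is infinite at every observation. Cheng and Amin (1983) and Ranneby (1984) removed this difficulty by replacing density values with the probabilities of the gaps between observations.

Let $f$ be a known density, and let $X_1,\dots,X_n$ be independent with density $f_\theta=f(\cdot-\theta)$, $\theta\in\mathbb R$. The observations cut the line into $n+1$ intervals $I_1,\dots,I_{n+1}$, which we call *spacings*. Put

$$\Pi_n(\theta)=\prod_{j=1}^{n+1}\int_{I_j}f_\theta(x)\,dx. \tag{1.1}$$

This function is continuous and vanishes at $\pm\infty$, so it has a maximum. By an *MPS estimator* we mean any estimator $\hat\theta_n$ with $\Pi_n(\hat\theta_n)\ge\frac12\max\Pi_n$. Exact maximizers are included.

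A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to its right. Shao and Hahn (1999) showed that unimodality alone makes the MPS method consistent. They regarded consistency as a first step, and expected the method to retain the optimality of maximum likelihood well beyond regular models. We prove that in the location problem unimodality alone gives optimality up to constants. Define

$$h^2(t)=\int\big(\sqrt{f_t}-\sqrt f\big)^2,\qquad R_m(f)=\inf_{\tilde\theta}\sup_\theta E_\theta\,h^2(\tilde\theta-\theta),$$

where $\tilde\theta$ ranges over all estimators based on $m$ observations. There is an absolute constant $C$ such that, for every unimodal $f$,

$$\sup_\theta E_\theta\,h^2(\hat\theta_n-\theta)\le C\,R_m(f)\qquad\text{whenever } n\ge Cm. \tag{1.2}$$

Theorem 4.1 gives a stronger comparison of tail probabilities.

No single rate lies behind (1.2). Depending on $f$, the risk $R_m(f)$ may be of order $1/m$ or of order $(\log m)/m$. The difficulty comes from fine structure near the mode. If the data can reveal this structure, the estimator must find it. If they cannot, the estimator must not be misled by accidental clusters that resemble it. Maximum likelihood fails the second requirement. Accidental clusters also increase the product of spacings, possibly by a power of $n$. We show, however, that the largest increase available near the true value nearly matches the increase available farther away.

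Section 2 reviews earlier work and establishes inequalities for sums over spacings. Section 3 gives a bound on $\Pi_n$ that is uniform in the parameter, and the rates that follow from it. Section 4 proves the optimality theorem and gives examples that mark its limits.

## 2. Remarks and lemmas

General consistency theorems for the MPS method are due to Ranneby (1984), Shao and Hahn (1999) and Shao (2001). Cheng and Amin (1983) studied efficiency in particular shifted families. Asymptotic normality under smoothness conditions was proved by Shao and Hahn (1994), Ghosh and Jammalamadaka (2001) and Ekström *et al.* (2020). We know of no earlier optimality theorem for the method that is free of regularity conditions.

For other methods, Ibragimov and Has'minskii (1981) treat location families with singularities of prescribed form. Le Cam (1973) and Birgé (1983) bound the Hellinger risk in terms of metric dimension, which is not bounded over unimodal location families. Pitman's (1939) construction gives a best equivariant estimator for each given loss, but says nothing about $\hat\theta_n$.

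The closest results are those of Baraud *et al.* (2017) and Compton and Valiant (2025). For arbitrary unimodal $f$, their estimators have guarantees corresponding to squared Hellinger loss $O((\log n)/n)$. Corollary 3.1 obtains this bound for the MPS estimator, and Theorem 4.1 replaces it by the optimal one for each $f$.

Several devices below are borrowed. Averaging a candidate with the true density is standard in likelihood theory (Birgé and Massart (1993)). The maximal inequality in Lemma 2.2 follows Newman and Wright (1982). Lemma 2.4 derives an entropy bound from a Hardy-type inequality, in the manner of Bobkov and Ledoux (1997). Lemma 4.1 uses the truncated second moment method (Ingster and Suslina (2003)).

From now on $f$ is unimodal. By translation, we take both a mode of $f$ and the true parameter to be $0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed. For nonnegative functions write

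$$\nu_t=\nu(\cdot-t),\qquad \nu(I)=\int_I\nu,\qquad H(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2 .$$

In this section $\lambda\le nf$ is any nonzero, nonnegative unimodal function with mode $0$, and $H(t)=H(\lambda_t,\lambda)$. The function $\sqrt H$ is continuous, even and subadditive. It is nondecreasing in $|t|$, because $\int\sqrt{\lambda\lambda_t}$ is a mixture of lengths $|A\cap(B+t)|$ over pairs of nested intervals $A,B$.

For $t>0$ put $\ell_t=\inf\{a>0:|\{\lambda>a\}|\le t\}$. There is an interval $J_t\ni0$ of length $t$ with $\lambda\ge\ell_t$ inside and $\lambda\le\ell_t$ outside. Then $\Lambda(t)=\lambda(J_t)$ is the largest mass of an interval of length $t$. We have $\lambda_t\le\ell_t\le\lambda$ inside $J_t$, and $\int|\lambda_t-\lambda|=2\Lambda(t)$. Consequently

$$\int\big(\sqrt\lambda-\sqrt{\ell_t}\big)_+^2\le H(t)\le2\Lambda(t),\qquad \sqrt{\Lambda(t)}\le\sqrt{t\ell_t}+\sqrt{H(t)}. \tag{2.1}$$

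Also, for every interval $I$,

$$\lambda_t(I)\le2\lambda(I)+2H(t). \tag{2.2}$$

Let $\eta$ be the point set obtained by retaining each $X_i$ independently with probability $\lambda(X_i)/(nf(X_i))$. Let $\bar P$ and $\bar E$ refer instead to a Poisson process of intensity $\lambda$. Call an event *monotone* if it is preserved by adding points, or preserved by deleting points. Since $n$ is a median of the Poisson distribution with mean $n$,

$$P(\eta\in\mathcal A)\le2\bar P(\mathcal A)\qquad\text{for monotone }\mathcal A. \tag{2.3}$$

For a point set define, summing over its *bounded* spacings,

$$D(\mu,\nu)=\sum_I\log\frac{\mu(I)}{\nu(I)},\qquad S(\mu)=D\Big(\frac{\lambda+\mu}2,\lambda\Big).$$

Suppose that a new point splits a spacing into two parts, with ratios $\rho_1$ and $\rho_2$. The ratio $\rho$ of the original spacing is a weighted average of these. Hence

$$\log\rho_1+\log\rho_2-\log\rho\quad\text{lies between }\log\rho_1\text{ and }\log\rho_2. \tag{2.4}$$

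LEMMA 2.1. *For integrable $\mu,\nu\ge0$ let $\mathcal M(x)=\sup|\mu-\nu|(I)/\nu(I)$, the supremum being over closed intervals $I\ni x$ with $\nu(I)>0$. Then*
$$\int\min(\mathcal M^2,\mathcal M^{3/4})\,\nu\le CH(\mu,\nu).$$

PROOF. Apply the weak Hardy–Littlewood inequality, which holds on the line with constant $2$ for every measure, to the part of $|\mu-\nu|$ where it exceeds $a\nu$. This gives
$$\nu(\{\mathcal M>2a\})\le\frac2a\int|\mu-\nu|\,1\{|\mu-\nu|>a\nu\}.$$
Multiply by $\min(a,a^{-1/4})$ and integrate over $a>0$. The resulting bound is
$$C\int|\mu-\nu|\min\big(1,|\mu-\nu|/\nu\big)\le CH(\mu,\nu).\qquad\square$$

LEMMA 2.2. *Let $\mu^u\ge\lambda/2$, $0\le u\le1$, be integrable functions, continuous in $u$ in $L^1$. Suppose they are everywhere nondecreasing in $u$, or everywhere nonincreasing in $u$. Then, for $y>0$,*
$$P\Big(\sup_u|D(\mu^u,\mu^0)-\bar ED(\mu^u,\mu^0)|>y\Big)\le4\exp\Big(-\frac{cy^2}{H(\mu^1,\mu^0)+y}\Big).$$
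*Moreover, for every integrable $\mu\ge0$,*
$$P\big(|S(\mu)-\bar ES(\mu)|>y\big)\le8\exp\Big(-\frac{cy^2}{H(\mu,\lambda)+y}\Big).$$

PROOF. First let $\lambda/2\le\nu\le\mu$ and $D=D(\mu,\nu)$. By (2.4), adding a point $x$ increases $D$ by an amount between $0$ and $d(x)=\log(1+\mathcal M(x))$. This is also true when $x$ falls in an unbounded spacing.

The Poisson martingale representation (Last and Penrose (2011)) expresses $D-\bar ED$ as a compensated stochastic integral. Its predictable integrand is a conditional expectation of the increase just described, and so lies in $[0,d(x)]$. The exponential supermartingale and Lemma 2.1 give, for $|\alpha|\le1/2$,

$$\log\bar Ee^{\alpha(D-\bar ED)}\le\int\big(e^{|\alpha|d}-1-|\alpha|d\big)\lambda\le C\alpha^2H(\mu,\nu). \tag{2.5}$$

Now take $0=u_0<\dots<u_k=1$. Let $Y_i$ be the centred variable $D(\mu^{u_i},\mu^0)$, multiplied by a sign that does not depend on $i$. The increments of $Y$ are all increasing functions of the point set, or all decreasing. Two such functions have nonnegative covariance by the Harris inequality (Last and Penrose (2017)). Thus, for $\alpha>0$ and $A_i=\{\max_{l\le i}Y_l>y\}$,
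$$\bar E\big[(e^{\alpha Y_{i+1}}-e^{\alpha Y_i})1_{A_i}\big]\ge\alpha\bar E\big[(Y_{i+1}-Y_i)e^{\alpha Y_i}1_{A_i}\big]\ge0.$$
Summation by parts yields
$$e^{\alpha y}\bar P(A_k)\le\sum_i\bar E\big[e^{\alpha Y_i}(1_{A_i}-1_{A_{i-1}})\big]\le\bar Ee^{\alpha Y_k}.$$
Apply (2.5), optimize over $\alpha$, refine the partition and use (2.3). This proves the first assertion.

For the second, put $\nu=(\lambda+\mu)/2$ and write $S(\mu)=D(\nu\vee\lambda,\lambda)-D(\nu\vee\lambda,\nu)$. □

Spacings cannot detect differences between densities that cancel within each gap. The next lemma shows that little is lost in this way when a unimodal density is shifted. For $0<t\le t'$ put
$$\lambda_{t,t'}=\lambda_t1_{(-\infty,t)}+\lambda_{t'}1_{(t',\infty)}.$$
This function has the same integral as $\lambda$.

LEMMA 2.3. (Information inequality) *For $0<t\le t'$,*
$$\bar ES(\lambda_{t,t'})\le C-cH(t),\qquad\bar ES(\lambda_t)\ge-C-CH(t).$$

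PROOF. Put $\mu=\lambda_{t,t'}$ and $\rho_I=\mu(I)/\lambda(I)$. Close the line into a circle, with arc length measured by $\lambda$, so that the two unbounded spacings merge. Let $\sum^\circ$ denote summation over circular spacings. Let $S^\circ$ be $S(\mu)$ plus the term of the merged spacing.

By rotation invariance, $\bar E\sum^\circ\nu(I)/\lambda(I)$ is a constant multiple of $\int\nu$. The choice $\nu=\lambda$ shows that the constant is one. The quantity $(\rho-1)/2-\log\{(1+\rho)/2\}$ lies between two positive multiples of $(\sqrt\rho-1)^2$. Therefore
$$cW\le-\bar ES^\circ\le CW,\qquad W=\bar E\sum\nolimits^\circ(\sqrt{\rho_I}-1)^2.$$
Since $(\sqrt{\rho_I}-1)^2\le\lambda(I)^{-1}\int_I(\sqrt\mu-\sqrt\lambda)^2$, we have $W\le H(\mu,\lambda)$. The term of the merged spacing lies between $-\log2$ and $1+(\sqrt{\rho_I}-1)^2$. This proves the second assertion, and reduces the first to $W\ge cH(t)-C$.

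We may assume that the circle has length at least $5$, since otherwise $H(t)\le10$. Divide it into equal arcs of length between $1$ and $2$, and place an independent uniform point in each. The spacings of these points have length at most $4$. The intensity of their (initial point, length) pairs is at most $1$, while for Poisson spacings of length $y\le4$ it is $e^{-y}$. It therefore suffices to prove

$$T:=\sum_I\big(\sqrt{\mu(I)}-\sqrt{\lambda(I)}\big)^2\ge cH(t)-C \tag{2.6}$$

for every partition of the circle into arcs with $\lambda(I)\le4$.

Let $\chi=(1-\sqrt{\ell_t/\lambda})^2$ where $\lambda>\ell_t$, and $\chi=0$ elsewhere. Since $\mu\le\ell_t$ inside $J_t$, the term of $I$ in $T$ is at least $\lambda(I)\inf_I\chi$. The total variation of $\chi$ is at most $2$. Hence

$$T\ge\int\chi\lambda-8=\int\big(\sqrt\lambda-\sqrt{\ell_t}\big)_+^2-8. \tag{2.7}$$

Write $J_t=[p,p+t]$ and $x_i=p+it/2$ for $i\in\mathbb Z$. Put $b_i=\sqrt{\lambda(x_i)}$, except that $b_0=b_1=b_2=\sqrt{\ell_t}$. Let $d_i=|b_{i+1}-b_i|$ and $\beta_i=b_i\vee b_{i+1}$. Splitting $\sqrt\lambda$ at height $\sqrt{\ell_t}$ and using monotonicity between the $x_i$ gives

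$$H(t)\le Ct\sum_id_i^2+C\int\big(\sqrt\lambda-\sqrt{\ell_t}\big)_+^2. \tag{2.8}$$

For $i\le-1$ we have $\sqrt\lambda\ge b_{i+1}$ and $\sqrt\mu\le b_i$ on $(x_{i+1},x_{i+2})$. For $i\ge2$ consider the image of $(x_{i-1},x_i)$ under the map that shifts negative points by $t$ and positive points by $t'$. On this image $\sqrt\mu\ge b_i$ and $\sqrt\lambda\le b_{i+1}$. We thus obtain disjoint intervals $B_i$, $i\ne0,1$, of Lebesgue length $t/4$. On $B_i$, one of $\sqrt\lambda,\sqrt\mu$ is at least $\beta_i$ and the other is at most $\beta_i-d_i$.

Indices with $t\beta_i^2\le256$ contribute at most $512$ to $t\sum d_i^2$. For every other index there are two possibilities.

If the arcs contained in $B_i$ cover half of it, they contribute at least $td_i^2/8$ to $T$.

Otherwise some arc $I$ meets $B_i$ in length at least $t/16$. Since $\lambda(I)\le4$, this forces $\mu(I\cap B_i)\ge t\beta_i^2/16>16$. The term of $I$ is then at least $\mu(I)/4$. This is at least the sum of $td_i^2/64$ over all indices that use $I$ in this way.

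Hence $t\sum d_i^2\le C(1+T)$, and (2.6) follows from (2.7) and (2.8). □

The last lemma concerns the gain obtained by sliding a peak along a sample that has no peak. The gain may be very large, but its fluctuation does not depend on the distance searched or on the height of the peak.

LEMMA 2.4. *Let $\psi\ge0$ be unimodal with mode $0$ and bounded support. Suppose that $\ell\int(\sqrt{1+\psi}-1)^2\le K$, where $\ell>0$ and $K\ge1$. For a Poisson process of rate $\ell$ on $\mathbb R$ put*
$$\Sigma(u)=\sum_I\log\Big(1+\frac{\psi_u(I)}{|I|}\Big), \tag{2.9}$$
*the sum being over its spacings. For each compact interval $U$ there is a number $z$ such that*
$$P\Big(\big|\sup_{u\in U}\Sigma(u)-z\big|>y\Big)\le2e^{CK-cy},\qquad y>0.$$

PROOF. Rescale so that $\ell=1$. Put
$$\varphi=\log(1+\psi\wedge1),\qquad\sigma=(\psi-1)_+/2,\qquad Q=\{\psi>1\}.$$
Then $\int\varphi^2$, $\int\sigma$ and $|Q|$ are at most $CK$. Define
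$$\gamma_u(I)=\log\Big(1+\frac{\sigma_u(I)\wedge1}{|I|}\Big),\qquad\Sigma'(u)=\sum_x\varphi(x-u)+\sum_I\gamma_u(I),$$
where $x$ runs over the points of the process.

We first check that $|\Sigma-\Sigma'|\le CK$. With bars denoting averages over a spacing,
$$1+\overline{\psi_u}=(1+\overline{\psi_u\wedge1})(1+\overline{\sigma_u}),$$
except for at most two spacings, where the two sides agree within a factor $2$. Replacing each $\log(1+\overline{\psi_u\wedge1})$ by the value of $\varphi_u$ at the left endpoint costs at most the total variation of $\varphi$. Truncating each $\sigma_u(I)$ at $1$ costs at most $\sum\log^+\sigma_u(I)\le\int\sigma$.

Adding a point never decreases $\Sigma$ or $\Sigma'$, because one of the two new spacings has an average at least as large as the old one. We shall also use the Dirichlet integral. If $j$ ordered points cut an interval of length $d\le1$ into lengths $d_0,\dots,d_j$, then integration over their positions gives

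$$\sum_{j\ge1}\int\prod_{l=0}^j(4/d_l)^{1/2}=\sum_{j\ge1}\frac{(4\pi)^{(j+1)/2}d^{(j-1)/2}}{\Gamma((j+1)/2)}\le C. \tag{2.10}$$

In particular $\sup_U\Sigma'$ has a finite exponential moment of order $1/2$. As $\Sigma$ is continuous, it suffices to prove the following for every finite set $U$, with $Z=\max_U\Sigma'$:

$$\log Ee^{\alpha(Z-EZ)}\le CK\alpha^2\qquad(|\alpha|\le c). \tag{2.11}$$

Let $u$ be the smallest maximizer. Divide the line into cells of length $b=1/32$. Call a cell *near* if it contains an endpoint of a spacing that meets $Q+u$, and *far* otherwise. There are at most $CK$ near cells. For a far cell $i$, let $a_i$ be the supremum of $\varphi_u$ over the cell. For a near cell let
$$a_i=1+\log(1+s_i),\qquad s_i=\sup\{\sigma_u(x):x\text{ in the cell},\ |x-u|\ge b/8\}.$$
Unimodality bounds the sum of $a_i^2$ over far cells by $C+C\int\varphi^2$, and bounds $\sum s_i$ by $C\int\sigma$. Hence

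$$\sum_ia_i^2e^{a_i/2}\le CK. \tag{2.12}$$

Fix a cell, say $[0,b]$, and condition on the points outside it. Let $\omega$ be the set of points inside, and put $Y(\omega)=Z(\omega)-Z(\emptyset)\ge0$. Write $a$ for the weight of this cell. The weight, the maximizer $u$ and the type of the cell all depend on $\omega$. We claim that, for every sufficiently large absolute constant $B$,

$$P(\text{near},\ Y\ge y\ge Ba)\le Ce^{-y/8}P(Y\ge1),\qquad y\ge B. \tag{2.13}$$

By symmetry it is enough to treat outcomes with $u\le b/2$. Keep $u$ fixed and delete the points of $\omega$ from right to left. Deleting all of them lowers $\Sigma'(u)$ by at least $y$. Let $\omega'$ be the last set in this sequence for which the total loss is at most $y/2$. Then $Y(\omega')\ge y/2$. In estimating probabilities we use the fact that $\omega$ has constant density $e^{-b}$ on ordered tuples of each length.

*Case 1: the loss at $\omega'$ is at least $y/4$.* The deleted points cut $(\max\omega',b)$ into lengths $d_0,\dots,d_j$, and the loss is at most $\sum\log(4/d_l)$. By (2.10), for fixed $\omega'$ the possible deleted tuples have total Lebesgue measure at most $Ce^{-y/8}$. This case therefore has probability at most $Ce^{-y/8}P(Y\ge1)$.

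*Case 2: the loss at $\omega'$ is less than $y/4$.* Then deleting $x=\max\omega'$ loses more than $y/4$. Let $p<x<q$ be the neighbours of $x$ at this stage, so that $q\ge b$. We have
$$y/4<\log2+\gamma_u(p,x)+\gamma_u(x,q).$$
Any interval with left endpoint at most $b$ and right endpoint at least $3b/4$ has $\gamma_u\le a+C$. Indeed, either its length is at least $b/8$, or $\sigma_u\le s_i$ throughout it. For large $B$ it follows that
$$\gamma_u(x,q)\le y/100,\qquad x<3b/4,\qquad x-p\le2e^{-0.23y}.$$

Move $x$ to any $x'\in[x,\,p+e^{y/5}(x-p)]$. This interval lies in the cell. The move lowers $\gamma_u(p,x)$ by at most $y/5$, and lowers $\Sigma'(u)$ by at most $y/4$ in all. So $Y\ge1$ after the move.

Now fix $\omega'\setminus\{x\}$, and let $d$ be the supremum of $x-p$ over all $x$ that can arise in Case 2. These $x$ have measure at most $d$. The positions $x'$ of a rightmost point that give $Y\ge1$ have measure at least $(e^{y/5}-1)d$. The previously deleted tuples have total measure at most $e^b$. Case 2 therefore has probability at most $Ce^{-y/5}P(Y\ge1)$, and (2.13) is proved.

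Let $\Phi(y)=y^2e^{|\alpha|y}$ with $|\alpha|\le1/16$. Sum (2.13) over integers $y\ge B$. For large $B$ this gives
$$E[\Phi(Y);\ \text{near},\ Y>2Ba]\le\tfrac14P(Y\ge1)\le\tfrac14E\Phi(Y).$$

If the cell is far, deleting one point lowers $Y$ by at most $a\le\log2$. So if also $Y>2Ba$, then $\omega\ne\emptyset$ and $\Phi(Y(\omega))\le8\Phi(Y(\omega\setminus\{x\}))$ for each $x\in\omega$. The Poisson identity $E\sum_{x\in\omega}F(\omega\setminus\{x\})=b\,EF(\omega)$ gives
$$E[\Phi(Y);\ \text{far},\ Y>2Ba]\le8b\,E\Phi(Y)=\tfrac14E\Phi(Y).$$
Combining the two bounds,

$$E\Phi(Y)\le2E[\Phi(Y);\ Y\le2Ba]. \tag{2.14}$$

Write $\operatorname{Ent}F=EF\log F-EF\log EF$. Then $\operatorname{Ent}F\le E[F\log(F/v)-F+v]$ for every constant $v>0$. Take $F=e^{\alpha Z}$ and $v=e^{\alpha Z(\emptyset)}$. For $|\alpha|\le1/(8B)$, (2.14) bounds the entropy in the chosen cell by
$$\alpha^2e^{\alpha Z(\emptyset)}E\Phi(Y)\le C\alpha^2E\big[a^2e^{a/2}e^{\alpha Z}\big].$$

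Entropy under a product measure is at most the sum of the expected conditional entropies (Boucheron *et al.* (2013), Chapter 4). Hence (2.12) gives $\operatorname{Ent}e^{\alpha Z}\le CK\alpha^2Ee^{\alpha Z}$. This says that the derivative of $\alpha^{-1}\log Ee^{\alpha Z}$ is at most $CK$. Integrating from $0$ gives (2.11). □

## 3. Rate theorems

From here on $\lambda=nf$. Thus $H(t)=nh^2(t)$, and $\eta$ is the whole sample.

A high, narrow peak can be much easier to find than its contribution to the Hellinger distance suggests. To account for this, fix $\xi\ge1$ and put
$$G(a)=\lambda(\{\lambda>a\}),\qquad a^*=\inf\{a>0:G(a)<C_0\xi\},\qquad V(t)=\int_{4\ell_t<a<a^*}G(a)\frac{da}a.$$
Here $C_0$ is a sufficiently large absolute constant. The cutoff $a^*$ discards the part of the peak that the sample might miss.

THEOREM 3.1. *Let $f$ be unimodal, $n\ge1$ and $\xi\ge1$. With probability at least $1-e^{-\xi}$, simultaneously for all $t>0$,*
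$$\log\frac{\Pi_n(\pm t)}{\Pi_n(0)}\le-c\{H(t)+V(t)\}+C\{\xi+\log(2+\Lambda(t))\}. \tag{3.1}$$

PROOF. By reflection it suffices to treat $+t$. It also suffices to obtain failure probability $Ce^{-\xi}$, since the argument can then be run with a constant multiple of $\xi$.

Write $\rho_I(t)=\lambda_t(I)/\lambda(I)$. We sum the elementary inequality

$$\log\rho\le2\log\frac{1+\rho}2-\log^+\frac1{4\rho} \tag{3.2}$$

over all $n+1$ spacings.

For $k\ge1$ let $T_k=\{t>0:2^k\le2+\Lambda(t)\le2^{k+1}\}$ and $\gamma_k=4^{-k}e^{-\xi}$. The set $T_k$ is an interval of $\lambda$-mass at most $2^{k+1}$. Count pairs of observations in or next to $T_k$ whose separation has mass at most $\gamma_k$. This shows that, except with probability $C2^{-k}e^{-\xi}$, every spacing that meets $T_k$ has mass greater than $\gamma_k$. The same holds for the two unbounded spacings.

Cover $T_k$ by at most $C2^k/\gamma_k$ intervals $[t,t']$ with $\lambda([t,t'])\le\gamma_k$ and $H(t')\le H(t)+1$. If $T_k$ is not compact, do this for an arbitrary compact subinterval, and pass to the limit at the end.

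On the event just described, at most two spacings meet $[t,t']$. For every other spacing, unimodality gives
$$\lambda_u(I)\le\lambda_{t,t'}(I)\qquad(t\le u\le t').$$
Use (2.2) for the exceptional spacings and for the unbounded ones. Since every term of $S$ is at least $-\log2$,
$$\sup_{t\le u\le t'}\sum_I\log\frac{1+\rho_I(u)}2\le S(\lambda_{t,t'})+C(k+\xi).$$

We have $H(\lambda_{t,t'},\lambda)\le2H(t)+2$. Lemmas 2.2 and 2.3 therefore give
$$P\big(S(\lambda_{t,t'})>C-cH(t)+y\big)\le Ce^{-cy}.$$
Take $y$ to be a large multiple of $k+\xi$, and sum over the covering intervals and over $k$. This bounds the first sum in (3.2) by $-cH(t)+C\{\xi+\log(2+\Lambda(t))\}$ for all $t$.

For the second sum, let $N(a)$ be the number of observations in $\{\lambda>a\}$. Embed these sets in a nested family having all intermediate masses, and apply the Chernoff bound at the masses $2^jC_0\xi$. Except with probability $e^{-\xi}$, this gives $N(a)-1\ge G(a)/8$ for all $a<a^*$.

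If $a>\ell_t$, a spacing contained in $\{\lambda>a\}$ lies in $J_t$ and has $\rho_I(t)\le\ell_t/a$. Hence
$$\sum_I\log^+\frac1{4\rho_I(t)}\ge\int_{4\ell_t}^\infty(N(a)-1)_+\frac{da}a\ge\frac{V(t)}8.\qquad\square$$

COROLLARY 3.1. *Let $f$ be unimodal and $0<\delta\le1/4$. With probability at least $1-\delta$, every MPS estimator satisfies*
$$h^2(\hat\theta_n-\theta)\le C\,\frac{\log(n/\delta)}n.$$
*If $f$ vanishes on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$, the bound improves to $C\log(1/\delta)/n$.*

PROOF. Apply (3.1), using $\Pi_n(\hat\theta_n)\ge\Pi_n(0)/2$ and $\Lambda\le n$. In the monotone case $\lambda_t$ vanishes on $(0,t)$, so $\Lambda(t)\le H(t)$ and the logarithmic term can be absorbed. □

## 4. Universal optimality in unimodal location families

The logarithm in Corollary 3.1 is unavoidable for some densities and unnecessary for others. The next theorem shows that the MPS estimator adjusts to each case.

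THEOREM 4.1. *There is an absolute constant $C$ with the following property. Let $f$ be a unimodal density, $m\ge1$, $\varepsilon>0$ and $0<\delta\le1/4$. Suppose that some estimator $\tilde\theta$ based on $m$ observations satisfies*
$$\sup_\theta P_\theta\big(h(\tilde\theta-\theta)>\varepsilon\big)\le\delta.$$
*Then every MPS estimator based on $n\ge Cm$ observations satisfies*
$$\sup_\theta P_\theta\big(h(\hat\theta_n-\theta)>C\varepsilon\big)\le\delta.$$

PROOF. Since $h\le\sqrt2$, we may assume $\varepsilon\le1/3$. Put
$$r=\max\{t:h(t)\le\varepsilon\},\qquad K=H(r)=n\varepsilon^2,\qquad\kappa=m/n,\qquad\xi=\log(2/\delta).$$
We may take $\kappa$ below any prescribed absolute constant.

The hypothesis says that $|\tilde\theta-\theta|\le r$ with probability at least $1-\delta$. It yields a test between $0$ and $3r$ with both error probabilities at most $\delta$. Comparing Hellinger affinities gives
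$$(1-9\varepsilon^2/2)^m\le2\sqrt{\delta(1-\delta)}\le\delta^{1/10}.$$
Therefore

$$K\ge c\,\xi/\kappa. \tag{4.1}$$

In particular $K$ is large, and $\xi$ is a small fraction of $K$. On the event of Theorem 3.1, either $H(\hat\theta_n)<K$ or $|\hat\theta_n|$ belongs to
$$\mathcal T=\{t>0:\ H(t)\ge K,\ \ H(t)+V(t)\le C_1\log\Lambda(t)\}$$
for an absolute constant $C_1$. We first show that the existence of $\tilde\theta$ limits the extent of $\mathcal T$.

LEMMA 4.1. *If $\kappa$ is small enough, then $t\le Cr\,e^{C\kappa H(t)}$ for all $t\in\mathcal T$.*

PROOF. Write $H,V,\Lambda,\ell$ for the values at $t$. Since $\Lambda\ge e^{H/C_1}$ and $H$ is large, (2.1) gives $t\ell\ge\Lambda/2$. Decompose $\lambda=\mu+\sigma$ with $\mu=\lambda\wedge4\ell$. By (2.1), $\int\sigma\le4H$, and $\sigma$ is supported on an interval of length
$$w\le H/\ell\le2Ht/\Lambda.$$

Let $q=(3t)^{-1}\int_{-t}^{2t}\lambda_u\,du$, and let $\theta,\theta'\in[0,t]$. The level sets $\{\lambda\ge a\}$ with $a\le\ell$ are intervals of length at least $t$. Hence $q\ge(\lambda_\theta\wedge\ell)/3\ge\mu_\theta/12$. Convexity gives $H(\lambda_\theta,q)\le H(2t)\le4H$. It follows that
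$$\int\frac{(\mu_\theta-q)^2}q\le CH,\qquad\int\frac{\sigma_\theta|\mu_{\theta'}-q|}q\le CH.$$
If $|\theta-\theta'|>w$, then $\sigma_\theta\sigma_{\theta'}=0$. Expanding around $q$ now gives

$$\int\frac{\lambda_\theta\mu_\theta}q\le n+CH,\qquad\int\frac{\lambda_\theta\lambda_{\theta'}}q\le n+CH\quad\text{if }|\theta-\theta'|>w. \tag{4.2}$$

Let $L_\theta=\prod_{i\le m}(\lambda_\theta/q)(X_i)$. Let $N_\theta$ be the event that none of the $m$ observations lies in $\{\lambda_\theta>a^*\}$. As $G(a^*)\le C_0\xi\le n/2$,
$$p:=P_\theta(N_\theta)\ge e^{-2C_0\kappa\xi}\ge2\delta.$$
We have
$$\log L_\theta=\sum_i\log\frac{\mu_\theta}q(X_i)+\sum_i\log^+\frac{\lambda_\theta(X_i)}{4\ell}.$$

Work under $P_\theta(\cdot\mid N_\theta)$. By (4.2), the exponential of the first sum has mean at most $e^{C\kappa H}/p$. The second sum has mean at most $2\kappa V$, because $V=\int\lambda\log^+\{(\lambda\wedge a^*)/(4\ell)\}$. By Markov's inequality, with conditional probability at least $3/4$,
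$$\log L_\theta\le C+C\kappa(H+V+\xi)\le\tfrac12\log\Lambda.$$
Also $|\tilde\theta-\theta|\le r$ with conditional probability at least $1/2$.

Let $E_q$ denote expectation for $m$ observations with density $q/n$. Averaging over $\theta$, we obtain
$$\frac p4\le E_q\,\frac1t\int_0^tL_\theta\,1\{L_\theta\le\sqrt\Lambda,\ |\tilde\theta-\theta|\le r\}\,d\theta.$$
Square this and apply the Cauchy–Schwarz inequality. Only pairs with $|\theta-\theta'|\le2r$ contribute. For pairs farther apart than $w$, use (4.2). For the others, use the truncation and $E_qL_{\theta'}=1$. The result is
$$\frac{p^2}{16}\le\frac{4r}te^{C\kappa H}+\frac{4H}{\sqrt\Lambda}.$$
Since $p\ge e^{-C\kappa H}$ and $\Lambda\ge e^{H/C_1}$, the last term is at most $p^2/32$. □

To exclude the distant part of $\mathcal T$, we compare it with the best value of $\Pi_n$ in a short interval next to $0$.

LEMMA 4.2. *Let $A$ be a sufficiently large absolute constant, and let $\kappa$ be small enough. Except with probability $Ce^{-K/4}$, we have $\Pi_n(t)<\frac12\max\Pi_n$ for all $t\in\mathcal T$ with $H(t)\ge AK$.*

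PROOF. For $j\ge0$ put $H_j=2^jAK$, $\mathcal T_j=\{t\in\mathcal T:H_j\le H(t)<2H_j\}$ and $t_j=\sup\mathcal T_j$. We consider only nonempty $\mathcal T_j$, and may assume that there is one.

*Step 1: base and peak.* Put
$$J=J_{2r},\quad\ell=\ell_{2r},\quad L=r\ell,\quad s=re^{-K},\quad\lambda^\flat=\lambda\wedge\ell.$$
Subadditivity of $\sqrt H$ gives $H(2r)\le4K$, and $t\ge10r$ on $\mathcal T_j$. Also $\Lambda(2r)\ge(r/t)\Lambda(t)$ for such $t$. The definition of $\mathcal T$, Lemma 4.1 and (2.1) therefore imply

$$L\ge e^{H_j/(2C_1)},\qquad\ell s\ge e^{H_j/(4C_1)},\qquad t_j/s\le Ce^{K+C\kappa H_j}. \tag{4.3}$$

Write $\lambda=\lambda^\flat+\ell\psi$. The function $\psi$ is unimodal and supported on $J$. By (2.1),

$$\ell\int(\sqrt{1+\psi}-1)^2\le4K. \tag{4.4}$$

Let $H^\flat(t)=H(\lambda^\flat_t,\lambda^\flat)$. Then $\sqrt{H(t)}-4\sqrt K\le\sqrt{H^\flat(t)}\le\sqrt{H(t)}$. So $H^\flat\ge H_j/2$ on $\mathcal T_j$.

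The base $\lambda^\flat$ has a flat top of length $2r$. Thus, for each $x$, the function $u\mapsto\lambda^\flat(x-u)$ is monotone on every interval of length $2r$. It follows that $H^\flat(ku)\ge kH^\flat(u)$ for integers $k\ge1$ with $0<ku\le2r$. Hence

$$H^\flat(2s)\le CKe^{-K}\le e^{-K/2}. \tag{4.5}$$

If $\sqrt{\lambda^\flat}$ drops by $d$ over a distance $r$, then $rd^2\le H^\flat(2r)\le4K$. Together with (4.3) and Lemma 4.1, this gives

$$\lambda^\flat\ge\ell\big(1-C\sqrt{K/L}\big)\ \text{ within distance }r\text{ of }J,\qquad\lambda^\flat\ge\ell/2\ \text{ within distance }2t_j\text{ of }J. \tag{4.6}$$

*Step 2: splitting the criterion.* Let $\eta^\flat\subset\eta$ be the sample thinned to intensity $\lambda^\flat$. The lemmas of Section 2 apply to the pair $\lambda^\flat,\eta^\flat$. Except with probability $Ce^{-K}$, the following three statements hold.

(a) For every $j$, each interval of length $s$ within distance $2t_j$ of $J$ contains a point of $\eta^\flat$.

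(b) The set $\eta\setminus\eta^\flat$, which lies in $J$, has at most $C\sqrt{KL}$ points.

(c) Both unbounded spacings of $\eta^\flat$ have $\lambda^\flat$-mass at least $e^{-K}$.

Indeed, (a) fails for a given $j$ with probability at most $C(t_j/s)e^{-\ell s/4}\le e^{-H_j}$. The count in (b) is binomial with mean $\ell\int\psi\le C\sqrt{KL}$, by (4.4). Statement (c) follows from a first moment bound. We work on this event.

For a point set $\zeta$, let $\Sigma(t;\zeta)$ be the sum (2.9) over its bounded spacings. Let
$$\Delta(t;\zeta)=\sum_I\log\frac{\lambda^\flat_t(I)}{\lambda^\flat(I)},$$
where this sum is over all its spacings. Take $t\in[0,s]\cup\bigcup_j\mathcal T_j$. The function $\lambda^\flat_t$ equals $\ell$ on all but two of the spacings that meet $J+t$. By (a) and (4.6), it lies in $[\ell/2,\ell]$ on those two. Therefore

$$\log\Pi_n(t)=\Gamma+\Delta(t;\eta)+\Sigma(t;\eta)+O(1), \tag{4.7}$$

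where $\Gamma$ does not depend on $t$ and the error is bounded by an absolute constant.

Insert the points of $\eta\setminus\eta^\flat$ one at a time, and use (2.4), (4.6), (a) and (b). Each insertion raises $\Delta(t;\cdot)$ by at most $C\sqrt{K/L}$. When $t\le s$, it also lowers it by at most that amount. Hence

$$\Delta(t;\eta)\le\Delta(t;\eta^\flat)+CK\ \text{ for all }t,\qquad\Delta(t;\eta)\ge\Delta(t;\eta^\flat)-CK\ \text{ for }t\in[0,s]. \tag{4.8}$$

*Step 3: the base favours the true value.* Put $\nu^t=(\lambda^\flat+\lambda^\flat_t)/2$ and $F(t)=D(\nu^t,\lambda^\flat)$, computed from $\eta^\flat$. In this step $\bar E$ refers to intensity $\lambda^\flat$. On a block $v\le t\le v+s$,
$$F(t)=F(v)+D(\nu^t\vee\nu^v,\nu^v)+D(\nu^t\wedge\nu^v,\nu^v)+O(1)$$
for every point set. To see this, note that the identity is exact for each spacing except one that meets both $\{\nu^t>\nu^v\}$ and $\{\nu^t<\nu^v\}$. Such a spacing has $\nu^v$-mass at least $\ell r/2$, whereas $\int|\nu^t-\nu^v|\le\ell s$.

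The families $\nu^t\vee\nu^v$ and $\nu^t\wedge\nu^v$ are monotone in $t$. Lemma 2.2 and (4.5) give

$$P\Big(\sup_{v\le t\le v+s}|F(t)-\bar EF(t)|>y+C\Big)\le C\exp\Big(-\frac{cy^2}{1+H^\flat(v)+y}\Big). \tag{4.9}$$

Cover $\mathcal T_j$ by the blocks $[is,(i+1)s]$ that meet it. Their number is bounded by (4.3). On $\mathcal T_j$, Lemma 2.3 gives $\bar EF(t)\le C-cH_j$. By (2.2) and (c),
$$\Delta(t;\eta^\flat)\le2F(t)+CK+C\log H_j.$$
Apply (4.9) with $y$ a small multiple of $H_j$, and then (4.8). For $A$ large and $\kappa$ small we obtain, except with probability $Ce^{-cH_j}$,

$$\sup_{t\in\mathcal T_j}\Delta(t;\eta)\le-c_2H_j. \tag{4.10}$$

Here $c$ and $c_2$ do not depend on $A$.

Next consider $t\in[0,s]$. Let $\mathcal M$ be the function of Lemma 2.1 for the pair $(\lambda^\flat_s,\lambda^\flat)$. Since $|\lambda^\flat_t-\lambda^\flat|\le|\lambda^\flat_s-\lambda^\flat|$, the ratio $\rho_I=\lambda^\flat_t(I)/\lambda^\flat(I)$ satisfies $|\rho_I-1|\le\mathcal M(x)$ at each finite endpoint $x$ of $I$. By Lemma 2.1 and (4.5),
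$$E\sum_{x\in\eta^\flat}\min(\mathcal M(x)^2,1)\le Ce^{-K/2}.$$
Thus, except with probability $Ce^{-K/2}$, we have $\sum_I(\rho_I-1)^2\le1/4$ for all $t\in[0,s]$. In that case $\Delta(t;\eta^\flat)\ge2F(t)-C$.

Lemma 2.3 gives $\bar EF(t)\ge-C$ on $[0,s]$. By (4.8) and (4.9), except with probability $Ce^{-K/2}$,

$$\inf_{0\le t\le s}\Delta(t;\eta)\ge-CK. \tag{4.11}$$

*Step 4: the peak gains little by moving.* Let $z$ be the number given by Lemma 2.4 for $\psi$, the rate $\ell$ and $U=[0,s]$. The lemma applies by (4.4). By stationarity, the same $z$ serves for every block.

For $t\in\mathcal T_j$, statement (a) shows that the spacings meeting $J+t$ avoid $J$. Hence $\Sigma(t;\eta)=\Sigma(t;\eta^\flat)$. The function $\Sigma$ increases when points are added, and $\lambda^\flat\le\ell$. Use (2.3) and Lemma 2.4 on each block, and sum over the blocks. Except with probability $Ce^{-cH_j}$,

$$\sup_{t\in\mathcal T_j}\Sigma(t;\eta)\le z+c_2H_j/2. \tag{4.12}$$

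For a lower bound near $0$, let $J'$ be $J$ extended by $2s$ at each end. Then $\Sigma(t;\eta)\ge\Sigma(t;\eta^\flat\cap J')$. By (4.5),
$$\int_{J'}\big(\sqrt\ell-\sqrt{\lambda^\flat}\big)^2\le2H^\flat(2s)\le2e^{-K/2}.$$
So the Poisson processes on $J'$ with intensities $\lambda^\flat$ and $\ell$ differ in total variation by at most $Ce^{-K/4}$.

Restricting a process of rate $\ell$ to $J'$ leaves $\Sigma$ unchanged on $[0,s]$, unless one of the two end intervals of length $s$ is empty. That has probability at most $2e^{-\ell s}$. By (2.3) and Lemma 2.4, except with probability $Ce^{-K/4}$,

$$\sup_{0\le t\le s}\Sigma(t;\eta)\ge z-CK. \tag{4.13}$$

Substitute (4.10)–(4.13) into (4.7). The number $z$ cancels, and for every $j$
$$\sup_{\mathcal T_j}\log\Pi_n-\sup_{[0,s]}\log\Pi_n\le-c_2H_j/2+CK<-\log2$$
when $A$ is large. The exceptional probabilities sum to at most $Ce^{-K/4}$. □

COMPLETION OF THE PROOF OF THEOREM 4.1. Lemma 4.2 applies to negative shifts by reflection. Together with Theorem 3.1 and (4.1), it gives
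$$P\big(H(\hat\theta_n)\ge AK\big)\le\delta/2+Ce^{-K/4}\le\delta$$
when $\kappa$ is small. Thus $h(\hat\theta_n)\le\sqrt A\,\varepsilon$ with probability at least $1-\delta$. The bounds cover all $t$ with $\Pi_n(t)\ge\frac12\max\Pi_n$ at once, so by translation they hold for every true $\theta$. □

COROLLARY 4.1. *There is an absolute constant $C$ such that (1.2) holds for every unimodal density $f$, every $m\ge1$ and every MPS estimator.*

PROOF. Take an estimator based on $m$ observations with maximum risk $R$. Form the median of three independent copies of it. By Markov's inequality and the monotonicity of $h$, its Hellinger error exceeds $\varepsilon$ with probability at most $3R^2/\varepsilon^4$. This is below $1/4$ when $\varepsilon^2\ge4R$. Apply Theorem 4.1 with $3m$ in place of $m$, and integrate with respect to $\varepsilon^2$. □

In the first two examples $\phi$ is the standard normal density.

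*Example* 4.1. (The minimax risk can be of order $(\log m)/m$.) Let
$$f=(1-w)\phi+1_{[0,w]},\qquad w=c_3(\log n)/n,$$
where $c_3$ is small and $n$ is large. At $t=\sqrt w$ we have $H(t)\asymp nw$, $V(t)=0$ and $\Lambda(t)\ge\sqrt n$.

Take $m=\lfloor n/C\rfloor$ and $\delta=1/4$ in the proof of Theorem 4.1. Either $K>H(t)$, or $t\in\mathcal T$ and Lemma 4.1 gives $r\ge w$. In both cases $\varepsilon^2\ge cw$. Hence $R_m(f)\ge c(\log m)/m$. So no estimator can improve the order of the first bound in Corollary 3.1 uniformly in $f$.

*Example* 4.2. (Maximum likelihood is not optimal, even for bounded densities.) For a large constant $B$, put
$$\tau=\tfrac12\sqrt{(\log n)/n},\qquad w=B/(n^2\tau),\qquad p=n^{-5/4},\qquad f=(1-p)\phi+(p/w)1_{[0,w]}.$$
Here $h$ differs by $O(\sqrt p)$ from its value in the normal family. The sample mean shows that $R_{\lfloor n/C\rfloor}(f)=O(1/n)$. By Corollary 4.1, the MPS estimator has risk $O(1/n)$.

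With probability tending to one, all observations come from $\phi$, and no three lie in an interval of length $w$. For $|\theta|\le1$ the log likelihood is then, up to an additive constant,
$$-\frac n2(\theta-\bar X)^2+\Big(\frac14+o(1)\Big)k(\theta)\log n,$$
where $k(\theta)$ counts the observations in $[\theta,\theta+w]$.

The number of pairs in $[-\tau,\tau]$ at distance less than $w$ is asymptotically Poisson with mean $B/\pi$. So, for large $B$ and $n$, with probability at least $0.9$ there is such a pair, but none in $[-2\tau/B^2,2\tau/B^2]$. Covering the pair gives a log likelihood of at least $(3/8-o_P(1))\log n$. On $|\theta|\le\tau/B^2$ it is at most $(1/4+o(1))\log n$. The maximum likelihood estimator therefore has risk at least $c(\log n)/n$.

*Example* 4.3. (The theorem does not extend to all unimodal families.) Let $N$ be a multiple of $2\pi$. Consider the two decreasing densities
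$$g_0(x)=\frac1{Nx},\qquad g_1(x)=\frac{1+\frac12\cos\log x}{Nx},\qquad1\le x\le e^N.$$
Their Hellinger distance is a positive constant. A fixed number of observations therefore suffices to choose between them with error probabilities at most $1/4$.

Now fix $n$, sample from $g_0$ and let $N\to\infty$. The log ratio of the two products of spacings, multiplied by $2N$, converges in distribution to
$$\sum_{i=1}^n\big(d_i^{-1}-d_{i+1}^{-1}\big)\sin\Theta_i.$$
Here the $d_i$ are uniform spacings, and the $\Theta_i$ are independent uniform angles, independent of the $d_i$. The limit is symmetric and continuous. Thus, however large $n$ is, the MPS method selects the wrong density with probability tending to $1/2$. The consistency proved by Shao and Hahn (1999) cannot be made uniform over unimodal families.

*Remark* 4.1. Theorem 4.1 often determines the order of $|\hat\theta_n-\theta|$ as well. Suppose that $h(Bt)\ge2h(t)$ for some $B>1$ and all small $t>0$, as happens whenever $h(t)$ is of the order of a power of $t$. If some estimator based on $m$ observations has small accuracy $r$ at confidence $1-\delta\ge3/4$, then the MPS estimator based on $n\ge Cm$ observations has accuracy $C_Br$ at that confidence, with $C_B$ depending only on $B$. We have not proved this Euclidean comparison for all unimodal densities. Nor have we tried to make the absolute constants small.

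## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation, *Invent. Math.*, **207**, 425–517.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, **65**, 181–237.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators, *Probab. Theory Related Fields*, **97**, 113–150.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, *Probab. Theory Related Fields*, **107**, 383–400.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

Cheng, R. C. H. and Amin, N. A. K. (1983). Estimating parameters in continuous univariate distributions with a shifted origin, *J. Roy. Statist. Soc. Ser. B*, **45**, 394–403.

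Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

Ekström, M., Mirakhmedov, S. M. and Jammalamadaka, S. R. (2020). A class of asymptotically efficient estimators based on sample spacings, *TEST*, **29**, 617–636.

Ghosh, K. and Jammalamadaka, S. R. (2001). A general estimation method using spacings, *J. Statist. Plann. Inference*, **93**, 71–82.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*, Springer, New York.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York.

Last, G. and Penrose, M. D. (2011). Martingale representation for Poisson processes with applications to minimal variance hedging, *Stochastic Process. Appl.*, **121**, 1588–1606.

Last, G. and Penrose, M. D. (2017). *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

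Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1**, 38–53.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities, *Z. Wahrsch. Verw. Gebiete*, **59**, 361–371.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form, *Biometrika*, **30**, 391–421.

Ranneby, B. (1984). The maximum spacing method: an estimation method related to the maximum likelihood method, *Scand. J. Statist.*, **11**, 93–112.

Shao, Y. (2001). Consistency of the maximum product of spacings method and estimation of a unimodal distribution, *Statist. Sinica*, **11**, 1125–1140.

Shao, Y. and Hahn, M. G. (1994). Maximum spacing estimates: a generalization and improvement of maximum likelihood estimates I, *Probability in Banach Spaces, 9* (eds. J. Hoffmann-Jørgensen, J. Kuelbs and M. B. Marcus), 417–431, Birkhäuser, Boston.

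Shao, Y. and Hahn, M. G. (1999). Strong consistency of the maximum product of spacings estimates with applications in nonparametrics and in estimation of unimodal densities, *Ann. Inst. Statist. Math.*, **51**, 31–49.
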